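# CONVERGENCE OF THE BFGS ALGORITHM TO A NONSTATIONARY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2002, Dai showed that the BFGS method with Wolfe line searches may cycle round six nonstationary points when the first Wolfe parameter is small. He asked whether the method can also fail when its iterates converge. We show that it can, in every dimension $n\ge3$, under the ordinary (weak) Wolfe conditions. The objective function is $C^\infty$ and has bounded level sets, it serves for all Wolfe parameters, and the steplengths are those of the standard doubling and bisection line search. For $n=2$ we prove that a convergent sequence of iterates has a stationary limit if the gradient is locally Lipschitz continuous, and we give an example with Wolfe steps and only two cyclic points. The least number of limit points of a bounded counter-example is thus determined for all $n\ge2$.

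**Keywords.** unconstrained optimization, quasi-Newton method, BFGS update, Wolfe line search, nonconvex, nonstationary limit.

## 1. The BFGS algorithm

We consider the problem

$$\min f(x),\quad x\in\mathcal R^n, \tag{1.1}$$

where $f$ is smooth but need not be convex, and we write $g_k=\nabla f(x_k)$. The method of Broyden [1], Fletcher [5], Goldfarb [6] and Shanno [17] reads as follows.

**Algorithm 1.1** *(BFGS)*

*Step 0.* Take a point $x_1$ and a symmetric positive definite matrix $B_1$, and let $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$.

*Step 2.* Choose $\alpha_k>0$, and put $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

*Step 3.* Compute

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{1.2}$$

increase $k$ by one and return to Step 1.

A Wolfe line search [18] returns a steplength $\alpha$ with

$$f(x_k+\alpha d_k)-f(x_k)\le\delta_1\alpha\, d_k^Tg_k, \tag{1.3}$$

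$$d_k^T\nabla f(x_k+\alpha d_k)\ge\delta_2\,d_k^Tg_k, \tag{1.4}$$

where $0<\delta_1\le\delta_2<1$. The strong Wolfe conditions ask in addition that $d_k^T\nabla f(x_k+\alpha d_k)\le\delta_2|d_k^Tg_k|$. We impose this only where we say so. A standard procedure for (1.3)–(1.4) is the following; see Lewis and Overton [7].

**Algorithm 1.2** *(Doubling and bisection)*

*Step 0.* Let $\alpha=1$, $\alpha_-=0$ and $\alpha_+=\infty$.

*Step 1.* If (1.3) fails, put $\alpha_+=\alpha$. If (1.3) holds and (1.4) fails, put $\alpha_-=\alpha$. If both hold, return $\alpha_k=\alpha$.

*Step 2.* Let $\alpha=(\alpha_-+\alpha_+)/2$ if $\alpha_+<\infty$, and $\alpha=2\alpha_-$ otherwise. Go to Step 1.

For convex functions, the global convergence of Algorithm 1.1 with Wolfe line searches is due to Powell [13]. Building on an example of Powell [14] with eight cyclic points, Dai [2, Theorem 3.1] proved that convexity cannot be dropped: if $n\ge2$ and $\delta_1\le69/7480$, there is a $C^\infty$ function for which $\|g_k\|$ stays away from zero. His iterates approach a cycle of six points, and his function is unbounded below.

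Several examples have followed. Mascarenhas gave one with exact line searches in three variables [9], and others with bounded level sets and Lipschitz continuous Hessians [10, 11]. Dai [3] found a polynomial in four variables on which the method fails with unit steplengths. Recently Diao [4] removed the restriction on $\delta_1$. For any $\delta_1<\delta_2$ he constructed a $C^\infty$ function of two variables, bounded below, on which the method fails with strong Wolfe steps that are first local minimizers along the search rays. His iterates tend to infinity.

In none of these examples do the iterates converge. With exact line searches and a smooth function, the limit of a convergent sequence of iterates is in fact stationary, by results of Powell [12] for $n=2$ and of Pu and Yu [16] for general $n$. This led Dai [2, §4] to the following question: *if $x_k\to\bar x$ and Wolfe line searches are used, must $\bar x$ be stationary?* Xie [19] has shown that Algorithms 1.1 and 1.2 can converge to a nonstationary corner of a polyhedral convex function. That example depends on jumps of the gradient, and we know of no earlier answer for smooth functions.

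In this paper we answer the question in every dimension $n\ge2$. After some preparation in §2, we construct in §3 an example with a single limit point. It shows that, for $n\ge3$ and all $\delta_1,\delta_2$, Algorithms 1.1 and 1.2 can converge to a nonstationary point of a $C^\infty$ function with bounded level sets (Theorem 4.1).

The case $n=2$ is treated in §5. There the answer is positive for locally Lipschitz gradients, but suitably chosen Wolfe steps can cycle round two nonstationary points, and suitably chosen strong Wolfe steps round three. These examples also have bounded level sets and allow all $\delta_1,\delta_2$. The last section discusses the scope of the results.

## 2. Prescribing the iterations

As in [2, 10, 14], we choose the steps and gradients first and the function afterwards. We also follow these papers in distinguishing horizontal and vertical variables.

Consider one iteration. We omit the index $k$ and write $+$ for $k+1$. Let

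$$q=g^TB^{-1}g,\qquad w=-B^{-1}g/q,\qquad A=\alpha q,\qquad \tau=y^Tw. \tag{2.1}$$

The vector $w$ minimizes $x^TBx$ subject to $g^Tx=-1$, and the minimum is $1/q$. We have $s=Aw$, $g^Ts=-A$ and $s^Ty=\tau A$, so (1.2) becomes

$$B_+=B-\frac{gg^T}{q}+\frac{yy^T}{\tau A}. \tag{2.2}$$

Since $g_+^Ts=(\tau-1)A$, condition (1.4) means $\tau\ge1-\delta_2$.

Write $x=(u,v)\in\mathcal R^{n-1}\times\mathcal R$ and $\pi x=u$, and suppose that the last component of $g$ is positive. Put $\omega=\pi w$, so that the horizontal part of the step is $A\omega$. Define a positive definite quadratic form $P$ on $\mathcal R^{n-1}$ by $P(\pi x)=x^TBx$ for $g^Tx=0$, and let $P(\cdot,\cdot)$ be its bilinear form. For every $x$, the vector $x+(g^Tx)w$ is orthogonal to $g$, and $Bw=-g/q$. Hence

$$x^TBx=P\big(\pi x+(g^Tx)\omega\big)+(g^Tx)^2/q. \tag{2.3}$$

We call $(g,\omega,P,q)$ the *state*. Conversely, (2.3) turns any such quadruple, with $P$ positive definite and $q>0$, into a positive definite matrix having that state.

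**Lemma 2.1** *Let $\alpha>0$, $\mu>0$ and $\eta\in\mathcal R^{n-1}$ be given, with $\rho:=\eta^T\omega\ge1$, and let*

$$g_+=\mu(g+\pi^T\eta). \tag{2.4}$$

*Then $\tau=1+\mu(\rho-1)\ge1$. Let $p$ be the $P$-orthogonal projection of $\omega$ onto $\eta^\perp=\{\xi:\eta^T\xi=0\}$, and put*

$$D=P(\omega-p),\qquad z=p+\frac{\omega-p}{\rho},\qquad \kappa=1-\frac1\rho,\qquad c=\frac1{\tau A}.$$

*The new state satisfies*

$$P_+(\xi+tz)=P(\xi)+(c+\kappa^2D)t^2\qquad(\xi\in\eta^\perp,\ t\in\mathcal R), \tag{2.5}$$

$$\omega_+=\frac p\mu+\frac{c(\mu-1)-\kappa D}{\mu(c+\kappa^2D)}\,z,\qquad q_+=\frac{\rho^2\mu^2(c+\kappa^2D)}{cD\tau^2}. \tag{2.6}$$

*In particular, if $\rho=1$, then $g_+^Ts=0$ and*

$$P_+(\xi+t\omega)=P(\xi)+\frac{t^2}A,\qquad \omega_+=\frac{p+(\mu-1)\omega}{\mu},\qquad q_+=\frac{\mu^2}D. \tag{2.7}$$

**Proof** The value of $\tau$ follows from $g^Tw=-1$ and $g_+^Tw=\mu(\rho-1)$. Since $\eta^Tz=1$, we may write $\pi x=\xi+tz$ with $\xi\in\eta^\perp$ and $t=\eta^T\pi x$. Let $G=g_+^Tx$. Then $g^Tx=G/\mu-t$ and $y^Tx=t+(1-1/\mu)G$, and

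$$\pi x+(g^Tx)\omega=\Big(\xi+\frac G\mu p\Big)+\Big(\frac G\mu-\kappa t\Big)(\omega-p).$$

The two terms on the right are $P$-orthogonal. So (2.2) and (2.3) give

$$x^TB_+x=P\Big(\xi+\frac G\mu p\Big)+D\Big(\frac G\mu-\kappa t\Big)^2+c\Big(t+\Big(1-\frac1\mu\Big)G\Big)^2 .$$

Taking $G=0$ yields (2.5). Taking $G=-1$ and minimizing over $\xi$ and $t$ yields $\omega_+$ and

$$\frac1{q_+}=\frac{cD}{c+\kappa^2D}\Big(\kappa\Big(1-\frac1\mu\Big)+\frac1\mu\Big)^2 .$$

The expression in the outer parentheses equals $\tau/(\rho\mu)$, which proves (2.6). If $\rho=1$, then $\tau=1$, $\kappa=0$ and $z=\omega$, and (2.7) follows. $\square$

Now suppose that infinitely many iterations of this kind are made, with $x_{k+1}=x_k+s_k$. Let $a_k$ be the last component of $g_k$, so that $a_{k+1}=\mu_ka_k$. If $\sum A_k<\infty$, define

$$f_k=\sum_{i\ge k}A_i,\qquad \ell_k(x)=f_k+g_k^T(x-x_k). \tag{2.8}$$

Then

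$$f_{k+1}-f_k=g_k^Ts_k<0,\qquad g_{k+1}^Ts_k\ge0. \tag{2.9}$$

Thus the steps satisfy (1.3)–(1.4), for all $\delta_1$ and $\delta_2$, on any function with values $f_k$ and gradients $g_k$ at the points $x_k$. We call a sequence *exponentially small* if it is $O(\theta^k)$ for some $\theta\in(0,1)$.

**Lemma 2.2** *Suppose that $\pi x_k$ is bounded, that $a_k$ stays in a compact subinterval of $(0,\infty)$, and that $A_k$ and $\eta_k$ are exponentially small. Then $\|s_k\|=O(\|\pi s_k\|+A_k)$ and $x_k$ is bounded. Moreover, after a vertical translation of the iterates, there is a vector $\gamma$ with last component $1$ such that $f_k$, $\gamma^Tx_k$ and the coefficients of $\ell_k(x)-a_k\gamma^Tx$ are exponentially small.*

**Proof** By (2.4), the vectors $\gamma_k=g_k/a_k$ satisfy $\gamma_{k+1}-\gamma_k=\pi^T\eta_k/a_k$. So they have a limit $\gamma$, and $\gamma_k-\gamma$ is exponentially small. The equation $\gamma_k^Ts_k=-A_k/a_k$ determines the last component of $s_k$ and gives the bound on $\|s_k\|$. It also shows that

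$$\gamma^Ts_k=(\gamma-\gamma_k)^Ts_k-A_k/a_k$$

is exponentially small. Hence $\gamma^Tx_k$ converges at an exponential rate, and a vertical translation makes the limit zero. Since $\pi x_k$ and $\gamma^Tx_k$ are bounded, so is $x_k$. The remaining assertions follow from (2.8). $\square$

The function will be obtained by a familiar cut-off argument. Whitney extension serves this purpose in [10, 11], and local corrections with disjoint supports are used for the DFP method in [8].

**Lemma 2.3** *Let $K_k$ be nonempty compact subsets of a bounded region of $\mathcal R^n$ such that $\operatorname{dist}(K_k,K_i)\ge c_0k^{-2}$ for all large $k$ and all $i>k$, where $c_0>0$. Let $U_k=\{x:\operatorname{dist}(x,K_k)<k^{-3}\}$. Let $F$ and $F_k$ be $C^\infty$ functions such that, for every $N$, each partial derivative of $F_k-F$, including that of order zero, is $O(k^{-N})$ uniformly on $U_k$. Then for every sufficiently large $k_1$ there is $f\in C^\infty(\mathcal R^n)$ that equals $F_k$ near $K_k$ for each $k\ge k_1$, and equals $F$ outside $\bigcup_{k\ge k_1}U_k$.*

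**Proof** If $k_1$ is large, the sets $U_k$, $k\ge k_1$, are disjoint. Mollifying the indicator function of the $\frac12k^{-3}$-neighborhood of $K_k$ gives a $C^\infty$ function $\chi_k$ that is supported in $U_k$, equals $1$ near $K_k$, and has derivatives of order $r$ bounded by $C_rk^{3r}$. Put

$$f=F+\sum_{k\ge k_1}\chi_k\,(F_k-F).$$

By Leibniz's rule, the series and all its differentiated series converge uniformly. $\square$

## 3. A counter-example with one limit point

Let $n=3$ and $u=(u_1,u_2)$. We want the steps to be summable while the gradients tend to a nonzero limit. We achieve this by a group of three iterations that lengthens $\omega$ by a fixed factor and barely changes the gradient. The first iteration of the group has a large value of $\tau$, and the other two have $\tau=1$.

Call a state *normal with data $(\omega,E,m)$*, where $E\in\mathcal R^2$ and $m>0$, if

$$P(\omega)=P(E)=1/q=m,\qquad P(\omega,E)=0.$$

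In the next lemma, each $O(\cdot)$ is a scalar with an absolute implied constant. The notation $a\doteq b$, for numbers or vectors, means $a=(1+O(\varepsilon))b$.

**Lemma 3.1** *There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0<\zeta\le1$. From any normal state with data $(\omega,E,m)$, one can make three iterations as in Lemma 2.1, with steplengths*

$$256\varepsilon^2,\qquad 64\varepsilon^4,\qquad 2^{-11}\zeta^2\varepsilon^{-8}, \tag{3.1}$$

*and reach a normal state with data*

$$\omega^+=64(1+O(\varepsilon))\,\omega+O(\varepsilon)E,\qquad E^+\doteq8\zeta E,\qquad m^+\doteq32m. \tag{3.2}$$

*The horizontal parts of the three steps are*

$$h_1=\frac{256\varepsilon^2}{m}\,\omega,\qquad h_2\doteq\frac{64\varepsilon^2}{m}(\omega+\varepsilon E),\qquad h_3\doteq\frac{\zeta^2}{32\varepsilon^4m}\,E, \tag{3.3}$$

*and in each of the iterations*

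$$\mu=1+O(\varepsilon),\qquad A=O(\varepsilon^{-8}/m),\qquad \eta^T\omega=O(\varepsilon^{-4}),\qquad \eta^TE=O(\varepsilon^{-4}), \tag{3.4}$$

*where $\omega$ and $E$ are the initial data.*

**Proof** Subscripts $1,2,3$ refer to the three iterations. Thus $\omega_1=\omega$ and $P_1=P$.

*First iteration.* Here $A_1=256\varepsilon^2/m$. Define $\eta_1$ by $\eta_1^T\omega=\varepsilon^{-2}$ and $\eta_1^TE=-\varepsilon^{-3}$. Then $\rho=\varepsilon^{-2}$, $\kappa=1-\varepsilon^2$, and

$$p_1=\frac{\omega+\varepsilon E}{1+\varepsilon^2},\qquad D_1=\frac{\varepsilon^2m}{1+\varepsilon^2},\qquad z_1=(1+\varepsilon^4)p_1-\varepsilon^3E. \tag{3.5}$$

We choose $\mu_1$ so that the coefficient of $z_1$ in (2.6) vanishes, that is, $c(\mu_1-1)=\kappa D_1$. Since $\tau_1=\rho\,(1+\kappa(\mu_1-1))$, this is a linear equation for $\mu_1$. Its solution is

$$\mu_1-1=\frac{H}{1-\kappa H},\qquad H=\kappa\rho A_1D_1=\frac{256\varepsilon^2(1-\varepsilon^2)}{1+\varepsilon^2}.$$

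In particular $\mu_1=1+O(\varepsilon^2)$. Furthermore,

$$c+\kappa^2D_1=c\,(1+\kappa(\mu_1-1))=\frac1{\rho A_1}=\frac m{256}.$$

By (2.5) and (2.6),

$$\omega_2=\frac{p_1}{\mu_1},\qquad q_2=\frac{\rho\mu_1^2}{D_1\tau_1}\doteq\frac1{\varepsilon^2m},$$

$$P_2(p_1)=\frac m{1+\varepsilon^2},\qquad P_2(p_1,z_1)=0,\qquad P_2(z_1)=\frac m{256}.$$

*Second iteration.* Here $A_2=64\varepsilon^4q_2\doteq64\varepsilon^2/m$. Put

$$r=z_1-\frac\varepsilon4\,p_1=\Big(1-\frac\varepsilon4+\varepsilon^4\Big)p_1-\varepsilon^3E, \tag{3.6}$$

and define $\eta_2$ by $\eta_2^T\omega_2=1$ and $\eta_2^Tr=0$. Then $p_2=\lambda r$, where

$$\lambda=\frac{P_2(\omega_2,r)}{P_2(r)}\doteq-64\varepsilon,\qquad P_2(p_2)\doteq16\varepsilon^2m,\qquad D_2=P_2(\omega_2)-P_2(p_2)\doteq m.$$

Choose $\mu_2=1+\nu$, where

$$\nu=-\lambda\mu_1\Big(1-\frac\varepsilon4+\varepsilon^4\Big)\doteq64\varepsilon.$$

With this choice the multiples of $p_1$ cancel in $p_2+\nu\omega_2$. So (2.7) gives

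$$\omega_3=\frac{p_2+\nu\omega_2}{\mu_2}=-\frac{\lambda\varepsilon^3}{\mu_2}E\doteq64\varepsilon^4E,\qquad q_3\doteq\frac1m, \tag{3.7}$$

$$P_3(p_2)\doteq16\varepsilon^2m,\qquad P_3(p_2,\omega_2)=0,\qquad P_3(\omega_2)=\frac1{A_2}\doteq\frac m{64\varepsilon^2}. \tag{3.8}$$

It follows that

$$P_3(\omega_3)=\frac{P_3(p_2)+\nu^2P_3(\omega_2)}{\mu_2^2}\doteq64m.$$

*Third iteration.* Here $A_3\doteq2^{-11}\zeta^2\varepsilon^{-8}/m$. Put

$$\beta=\Big(\frac{P_3(\omega_2)}{P_3(p_2)}\Big)^{1/2}\doteq\frac1{32\varepsilon^2},\qquad \tilde\omega=\frac{\beta^{-1}\omega_2-\nu\beta p_2}{\mu_2}.$$

By (3.7) and (3.8), $P_3(\tilde\omega,\omega_3)=0$ and $P_3(\tilde\omega)=P_3(\omega_3)$. Since $-\nu\beta\lambda\doteq128$, relations (3.5) and (3.6) give

$$\tilde\omega=128(1+O(\varepsilon))\,\omega+O(\varepsilon)E. \tag{3.9}$$

Take $\mu_3=1$, and define $\eta_3$ by $\eta_3^T\omega_3=1$ and $\eta_3^T\tilde\omega=-1$. Then

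$$p_3=\tfrac12(\omega_3+\tilde\omega),\qquad P_3(p_3)=D_3=\tfrac12P_3(\omega_3)=:m^+.$$

By (2.7), the final state has $\omega^+=p_3$, $q^+=1/m^+$ and

$$P^+(\omega^+)=m^+,\qquad P^+(\omega^+,\omega_3)=0,\qquad P^+(\omega_3)=1/A_3.$$

It is therefore normal, with $E^+=(m^+A_3)^{1/2}\omega_3\doteq8\zeta E$. This proves (3.2), and (3.3) follows from $h_i=A_i\omega_i$.

It remains to bound $\eta_2$ and $\eta_3$. From $\eta_2^Tp_1=\mu_1$ and (3.6) we get $\eta_2^TE=O(\varepsilon^{-3})$, and then $\eta_2^T\omega=O(\varepsilon^{-2})$ by (3.5). From (3.7) we get $\eta_3^TE=O(\varepsilon^{-4})$, and then $\eta_3^T\omega=O(\varepsilon^{-3})$ by (3.9). $\square$

We now apply the lemma repeatedly. Let $b_j$ be the largest power of two not exceeding $j$, and set

$$\varepsilon_j=2^{-j/2}/b_j,\qquad \zeta_j=(b_j/b_{j+1})^6\in\{1,2^{-6}\}. \tag{3.10}$$

With these parameters, all the steplengths (3.1) are integer powers of two.

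Begin at an index $j_0$ with $\varepsilon_{j_0}\le\varepsilon_0$, large enough that all the factors $1+O(\varepsilon_j)$ are at least $\frac12$. Take $g=(0,0,1)^T$ and the normal state with data $\omega=(1,0)^T$, $E=(0,1)^T$, $m=1$. The iterations of group $j$ are numbered $k=3j$, $3j+1$, $3j+2$. By (3.2), the data at the beginning of group $j$ have the form

$$\omega=X_j(1,\sigma_j)^T,\qquad E=(0,Y_j)^T,\qquad m=m_j.$$

We write $\asymp$ when the ratio of two quantities lies between positive constants. Because $\sum\varepsilon_j<\infty$, (3.2) and (3.10) give

$$X_j\asymp64^j,\qquad Y_j\asymp8^jj^{-6},\qquad m_j\asymp32^j, \tag{3.11}$$

and $\sigma_{j+1}-\sigma_j=O(\varepsilon_jY_j/X_j)=O(8^{-j})$.

Thus $\sigma_j$ has a limit $\bar\sigma$. Replace the variable $u_2$ by $u_2-\bar\sigma u_1$. This linear change of variables preserves the construction and the numbers $X_j,Y_j,m_j$, and it makes $\sigma_j=O(8^{-j})$. From (3.3) and (3.11) we then obtain

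$$\pi s_{3j}=l_j\begin{pmatrix}1\\O(8^{-j})\end{pmatrix},\qquad \pi s_{3j+1}=\Big(\frac14+o(1)\Big)l_j\begin{pmatrix}1\\O(8^{-j})\end{pmatrix},\qquad \pi s_{3j+2}=\begin{pmatrix}0\\l_j'\end{pmatrix}, \tag{3.12}$$

where $l_j\asymp l_j'\asymp j^{-2}$. The horizontal path is therefore a staircase of finite length.

By (3.4) and (3.11), the iterations of group $j$ satisfy

$$\mu_k-1=O(2^{-j/2}),\qquad A_k=O(j^82^{-j}),\qquad \|\eta_k\|=O(j^{10}2^{-j}).$$

In particular, $a_k$ tends to a limit $\bar a>0$ at an exponential rate, and Lemma 2.2 applies. It shows that $\|s_k\|\asymp k^{-2}$, so the iterates converge. After a translation we may assume that the limit is $0$. With $\bar g=\bar a\gamma\ne0$, we then have $\|x_k\|=O(1/k)$, and

$$f_k,\quad \bar g^Tx_k,\quad \bar g^Ts_k\quad\text{and the coefficients of }\ \ell_k(x)-\bar g^Tx\quad\text{are exponentially small.} \tag{3.13}$$

Finally we construct the objective function. Let

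$$F(x)=\bar g^Tx+\phi(x),\qquad \phi(x)=\|x\|^2\exp\big(-\|x\|^{-1/4}\big),\qquad \phi(0)=0. \tag{3.14}$$

The function $\phi$ is $C^\infty$, and all its derivatives vanish at $0$. It grows quadratically at infinity and has a bounded Hessian.

Let $K_k=\{x_k+ts_k:0\le t\le\frac12\}$ and $\Lambda(x)=u_1+u_2$. By (3.12), $\Lambda(s_k)\asymp k^{-2}$ for large $k$. Hence, for large $k$,

$$\Lambda(x)\ge\Lambda(x_{k+1})\quad\Longrightarrow\quad\operatorname{dist}(x,K_k)\ge\frac{\Lambda(s_k)}{2\sqrt2}\ge c_0k^{-2}. \tag{3.15}$$

This applies to every point of $K_i$ with $i>k$, so the separation hypothesis of Lemma 2.3 holds. On $U_k$ we have $\|x\|=O(1/k)$, so every derivative of $\phi$ is $O(k^{-N})$ there, for every $N$. In view of (3.13), Lemma 2.3 applies with $F_k=\ell_k$.

For every sufficiently large $k_1$ we thus obtain $f\in C^\infty(\mathcal R^3)$ with

$$f=\ell_k\ \text{ near }K_k\quad(k\ge k_1),\qquad f=F\ \text{ outside }\bigcup_{k\ge k_1}U_k. \tag{3.16}$$

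As $f=F$ outside a bounded set, $f$ has bounded level sets and a Lipschitz continuous gradient. Also $\nabla f(0)=\lim g_k=\bar g\ne0$.

## 4. Nonconvergence of the BFGS algorithm in three or more variables

By (2.9) and (3.16), the steps of §3 are Wolfe steps for $f$. We now show that they are exactly the steps that Algorithm 1.2 selects.

**Theorem 4.1** *Let $n\ge3$, let $x_1\in\mathcal R^n$, and let $B_1$ be symmetric positive definite. There is a function $f\in C^\infty(\mathcal R^n)$, with bounded level sets and a Lipschitz continuous gradient, that has the following property for all $0<\delta_1\le\delta_2<1$. Algorithm 1.1, with the Wolfe line search of Algorithm 1.2, generates an infinite sequence, and*

$$x_k\to\bar x,\qquad \nabla f(\bar x)\ne0.$$

*In particular, $\|g_k\|$ is bounded away from zero. The sequence does not depend on $\delta_1$ and $\delta_2$.*

**Proof** We first take the example of §3 and start the algorithm from $x_{k_1}$ and $B_{k_1}$, where $k_1$ is a sufficiently large multiple of three. The constants below do not depend on $k_1$. By (3.16), $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for $k\ge k_1$. By induction, it suffices to show that Algorithm 1.2 returns the prescribed $\alpha_k$ at $x_k$. This steplength is a power of two, and it is accepted when tried, by (2.9).

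Let $k=3j+2$, so that $\alpha_k>1$. For $\alpha=1,2,\ldots,\alpha_k/2$, the trial point lies in $K_k$, near which $f$ is the affine function $\ell_k$. There (1.3) holds and (1.4) fails. The steplength is therefore doubled until it reaches $\alpha_k$.

Let $k=3j$ or $k=3j+1$, so that $\varepsilon_j^4\le\alpha_k<1$. We claim that

$$f(x')>f_k\qquad\text{for } x'=x_k+ts_k,\quad 2\le t\le\varepsilon_j^{-4}. \tag{4.1}$$

If so, (1.3) fails for $\alpha=1,\frac12,\ldots,2\alpha_k$, and the steplength is halved until it reaches $\alpha_k$.

To prove (4.1), we check that $x'$ lies in no $U_i$ with $i\ge k_1$. We regard $u_1$ and $u_2$ as coordinate functions.

* If $i<k$, then $\Lambda(x')\ge\Lambda(x_{i+1})$, and (3.15) gives $\operatorname{dist}(x',K_i)\ge c_0i^{-2}$.
* If $k\le i\le3j+2$, then $u_1\le u_1(x_{3j+2})$ on $K_i$. On the other hand, (3.12) and $t\ge2$ give $u_1(x')\ge u_1(x_{3j+2})+l_j/5$.
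* If $i\ge3j+3$, then (3.12) gives $u_2\ge u_2(x_{3j})+l_j'-O(8^{-j})$ on $K_i$. Since $t=O(4^jj^4)$, it also gives $u_2(x')=u_2(x_{3j})+O(j^22^{-j})$. Hence $\operatorname{dist}(x',K_i)\ge l_j'/2$.

In each case the distance exceeds $i^{-3}$. So $f(x')=F(x')$.

Put $R=\|x'\|$. Letting $i\to\infty$ in the third case shows that $R\ge l_j'/2\ge c_1j^{-2}$ for a constant $c_1>0$. Since $t\|s_k\|\le R+\|x_k\|$, we have $t=O(j^4R)$. Therefore, by (3.13) and (3.14), there are constants $C>0$ and $\theta\in(0,1)$ such that

$$f(x')-f_k=\phi(x')+\bar g^Tx_k+t\,\bar g^Ts_k-f_k\ \ge\ R\Big(c_1j^{-2}e^{-C\sqrt j}-Cj^4\theta^j\Big).$$

The right-hand side is positive for large $j$. This proves (4.1). Renumbering the iterates, we obtain the theorem for $n=3$ and one particular starting point and matrix.

For $n>3$, use the function $f(x)+\|\hat x\|^2$ of $(x,\hat x)\in\mathcal R^3\times\mathcal R^{n-3}$. Start with $\hat x=0$ and the matrix $\operatorname{diag}(B_{k_1},I)$. The matrices remain block diagonal and $\hat x$ remains zero, so the same iterations are made.

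Finally, Algorithms 1.1 and 1.2 are invariant under an invertible affine substitution $x=T\tilde x+x^0$, if the starting matrix $B$ is replaced by $T^TBT$. A suitable choice of $T$ and $x^0$ gives any prescribed starting point and matrix. The stated properties of $f$ are preserved. $\square$

## 5. The case of two variables

The group of iterations in Lemma 3.1 uses two horizontal variables. The next theorem shows that no construction can succeed with fewer. Only the second Wolfe condition is needed.

**Theorem 5.1** *Let $n=2$. Suppose that Algorithm 1.1 generates an infinite sequence with steplengths satisfying (1.4), that $x_k\to\bar x$, and that $\nabla f$ is Lipschitz continuous near $\bar x$. Then $\nabla f(\bar x)=0$.*

**Proof** Suppose that $\Gamma=\|\nabla f(\bar x)\|>0$, and let $L$ be a Lipschitz constant. We use (2.1) and (2.2), and consider only large $k$. From

$$1-\delta_2\le\tau_k=y_k^Tw_k\le L\|s_k\|\,\|w_k\|$$

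and $s_k\to0$, we get $\|w_k\|\to\infty$. We shall prove that $w_k$ is bounded.

Let $J$ be the rotation through a right angle, and put

$$e_k=(Jg_k)^TB_k(Jg_k)>0,\qquad r_k=J^TB_kJg_k,\qquad W_k=y_k^TJg_k=y_k^TJg_{k+1}.$$

The symmetric matrix $B_k-g_kg_k^T/q_k$ annihilates $w_k$, so it is a multiple of $(Jw_k)(Jw_k)^T$. Evaluating its quadratic form at $Jg_k$ shows that the multiple is $e_k$. Hence $r_k=-e_kw_k$. Since $w_k^Tg_{k+1}=\tau_k-1$, formula (2.2) gives

$$r_{k+1}=(1-\tau_k)r_k+\frac{W_k}{\tau_kA_k}J^Ty_k,\qquad e_{k+1}=(1-\tau_k)^2e_k+\frac{W_k^2}{\tau_kA_k}. \tag{5.1}$$

Expanding in the orthogonal basis $w_k,Jw_k$, we find

$$\|w_k\|^2W_k=\tau_k\,w_k^TJg_k-y_k^TJw_k.$$

Here $|w_k^TJg_k|=(\|g_k\|^2\|w_k\|^2-1)^{1/2}$ and $|y_k^TJw_k|\le L\|s_k\|\|w_k\|$. As $\tau_k\ge1-\delta_2$, it follows that $\|w_k\|\,|W_k|/\tau_k\to\Gamma$. For large $k$, therefore,

$$\frac{\Gamma\tau_k}{2\|w_k\|}\le|W_k|\le\frac{2\Gamma\tau_k}{\|w_k\|}. \tag{5.2}$$

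Let $R_k=1+\|r_k\|$ and $C=1+2\Gamma L$. Using $\|s_k\|=A_k\|w_k\|$ and the upper bound in (5.2), we get from (5.1) that $R_{k+1}\le|1-\tau_k|R_k+C$. Since $R_k\ge1$, this implies

$$\frac{R_{k+1}^2}{R_k^2}\le(1-\tau_k)^2+\frac{2C|1-\tau_k|+C^2}{R_k}. \tag{5.3}$$

The lower bound in (5.2), together with $e_k\|w_k\|=\|r_k\|\le R_k$, gives

$$\frac{e_{k+1}}{e_k}\ge(1-\tau_k)^2+\frac{\Gamma^2\tau_k}{4\|s_k\|R_k}. \tag{5.4}$$

The ratio $(2C|1-\tau_k|+C^2)/\tau_k$ is bounded, because $\tau_k\ge1-\delta_2$. Since $s_k\to0$, the right-hand side of (5.4) eventually exceeds that of (5.3). So $e_k/R_k^2$ is eventually nondecreasing, and $\|w_k\|=\|r_k\|/e_k\le R_k^2/e_k$ is bounded. This is a contradiction. $\square$

A bounded counter-example in the plane therefore has at least two limit points. We show that two are enough, which reduces the six cyclic points of [2] to the minimum.

**Theorem 5.2** *Let $n=2$, let $x_1\in\mathcal R^2$, and let $B_1$ be symmetric positive definite.*

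*(a) There are a function $f\in C^\infty(\mathcal R^2)$, with bounded level sets and a Lipschitz continuous gradient, and steplengths satisfying (1.3)–(1.4) for all $0<\delta_1\le\delta_2<1$, such that the iterates of Algorithm 1.1 have exactly two limit points and $\|g_k\|$ is bounded away from zero.*

*(b) The same holds with three limit points and with each $\alpha_k$ a strict local minimizer of $f(x_k+\alpha d_k)$. In this case the strong Wolfe conditions hold for all $\delta_1$ and $\delta_2$.*

**Proof** Now $\omega$ and $\eta$ are scalars. In Lemma 2.1 we have $\eta=\rho/\omega$, $p=0$, $z=\omega/\rho$ and $D=P(\omega)$. We prescribe the horizontal coordinate $u_k$ of $x_k$ and choose the steplength so that $A_k=(u_{k+1}-u_k)/\omega_k$. This is possible whenever the quotient is positive.

(a) Let $u_k=1/k$ for even $k$ and $u_k=1+1/k$ for odd $k$. Start at a large even index, from any state with $\omega>0$. Take

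$$(\rho,\mu)=(1,\tfrac1{40})\ \text{ for even }k,\qquad (\rho,\mu)=(\tfrac54,40)\ \text{ for odd }k.$$

Let $k$ be even and $\omega_k>0$. By (2.7), $\omega_{k+1}=-39\,\omega_k$ and $P_{k+1}(\omega_{k+1})=39^2/A_k$. Hence $A_{k+1}>0$, and

$$t_k:=A_{k+1}P_{k+1}(\omega_{k+1})=39\,\frac{|u_{k+2}-u_{k+1}|}{|u_{k+1}-u_k|}\longrightarrow39.$$

In the next iteration $\tau=11$ and $\kappa=\frac15$, so (2.6) gives

$$\frac{\omega_{k+2}}{\omega_k}=39\,\frac{11t_k-195}{250+110t_k}\longrightarrow\frac{9126}{4540}>2.$$

This ratio depends only on $k$. If the starting index is large, it exceeds $2$ at every even $k$. The construction then continues indefinitely, and $|\omega_k|$ grows geometrically.

(b) Let $u_k-1/k$ equal $0$, $1$, $-1$ for $k\equiv0,1,2\pmod 3$, respectively. Start at a large multiple of three with $\omega>0$. Take $\rho=1$ throughout, and $\mu=\frac13,\frac13,9$ in turn. By (2.7), $\omega$ is multiplied in turn by $-2$, $-2$ and $\frac89$. Its sign therefore always agrees with that of $u_{k+1}-u_k$, and it is multiplied by $\frac{32}9$ in each cycle.

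In both cases $a_k$ is periodic, and $A_k$ and $\eta_k$ are exponentially small. So Lemma 2.2 applies. Since $\gamma^Tx_k\to0$, the iterates have exactly two limit points in (a) and three in (b).

Choose a $C^\infty$ function $a(u)$ that is constant near each limit point of $\{u_k\}$ and satisfies $a(u_k)=a_k$ for large $k$. Let $F$ be a $C^\infty$ function that equals $a(u)\gamma^Tx$ on an open ball containing the closure of $\{x_k\}$, and equals $\|x\|^2$ outside a larger ball. Apply Lemma 2.3 with

$$K_k=\{x_k\},\qquad F_k(x)=\ell_k(x)+2^{-k}\|x-x_k\|^2.$$

The separation hypothesis holds because $1/k-1/i\ge\frac12k^{-2}$ for $i>k$. The hypothesis on $F_k-F$ holds by Lemma 2.2.

The resulting function has bounded level sets and a Lipschitz continuous gradient. For $k\ge k_1$ it has value $f_k$, gradient $g_k$ and a positive definite Hessian at $x_k$. By (2.9), the steps satisfy (1.3)–(1.4), and $\|g_k\|\ge\min_i a_i>0$. In case (b) we also have $g_{k+1}^Ts_k=0$, so $\alpha_k$ is a strict local minimizer along the line. We discard the iterations before $k_1$ and use affine invariance, as in the proof of Theorem 4.1. $\square$

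Theorems 4.1, 5.1 and 5.2(a) together give the following statement.

**Corollary 5.3** *Fix $0<\delta_1\le\delta_2<1$. Consider all bounded infinite sequences that Algorithm 1.1 can generate on $C^\infty$ functions on $\mathcal R^n$, with steplengths satisfying (1.3)–(1.4) and with $\|g_k\|$ bounded away from zero. The least number of limit points of such a sequence is two if $n=2$, and one if $n\ge3$.*

## 6. Some discussions

Theorem 4.1 uses the same line search conditions and the same smoothness as Theorem 3.1 of [2]. For $n\ge3$ it replaces the cycle by a single point, allows all Wolfe parameters, adds bounded level sets, and obtains the steplengths from a standard procedure. Arbitrary parameters were first achieved by Diao [4], with unbounded iterates. Theorem 5.2(b) shows that they are also compatible with bounded level sets in the plane, even under the strong Wolfe conditions. The local minimizers in that example cannot all be the first ones along their rays, because Powell [15] proved that $\liminf\|g_k\|=0$ for first local minimizers when $n=2$, $f\in C^2$ and the level sets are bounded.

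The results have some limitations. In the example of §3, the ratio $g_{k+1}^Ts_k/|g_k^Ts_k|$ is about $\varepsilon_j^{-2}$ for $k=3j$. These steps satisfy (1.3)–(1.4) but not the strong Wolfe conditions. The steplengths in Theorem 5.2 are prescribed Wolfe steps, and we do not claim that Algorithm 1.2 produces them. All the examples assume exact arithmetic and concern one starting point and one starting matrix for each function.

Two questions arise from the constructions. First, the function of §3 agrees with a linear function to infinite order at the limit point, and it is not real analytic. Can the conclusion of Theorem 4.1 hold for an analytic function? Second, Theorems 5.1 and 5.2(b) show that under the strong Wolfe conditions the least number of limit points of a bounded counter-example in the plane is two or three. We do not know which.
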